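# Minimax risk of quantile ridge regression with random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case excess check risk of quantile ridge regression after a Gaussian random projection. The bound does not involve the number of predictors, has no logarithmic factors, and assumes only that the predictor vector has bounded norm. Its dependence on the sample size, noise level, signal strength and spectral tail sums is explicit. A lower bound matches it in all these quantities at once, up to a factor of four in the projection dimension. The lower bound covers every estimator and every projection chosen without the responses. We also give a data-driven choice of the penalty.

**KEYWORDS** dimension reduction, linear quantile regression, minimax rate, random projection, ridge regression

## 1 | INTRODUCTION

Linear quantile regression (Koenker & Bassett, 1978) with many predictors needs regularization, and the regularized problem can be expensive to solve. Zhou et al. (2021) proposed to replace the $p$ predictors by $s$ random linear combinations before fitting a ridge-penalized model. They bounded the prediction error in terms of the spectrum of $\Sigma=E[xx^\top]$.

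Their theorem leaves several questions open. Its leading term contains a factor of order at least $\sqrt{p/s}$, so the guarantee deteriorates when the compression is substantial. It assumes that the excess check risk grows quadratically on all of $\mathbb R^p$, which a Lipschitz loss cannot do unless $\Sigma=0$. It has no accompanying lower bound, and the data-driven choice of the penalty is left as a problem.

We address these questions for the same estimator. Suppose that $\|x\|\le K$, that the true coefficient has norm at most $R$, and that the conditional error density is at least $f$ on $[-h,h]$. Put $a=fh$, and let $T_r$ be the sum of the eigenvalues of $\Sigma$ after the $r$ largest. We show that the minimax excess check risk under bounds on these tail sums has order

$$
\min_r\left\{\frac{r}{fn}+\frac{KR\sqrt r}{an}+R\sqrt{\frac{T_r}{n}}\right\},
$$

plus an explicit cost of projection. None of $K,R,f,h$ is treated as a constant.

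The middle term is the main difficulty. The usual route to fast rates combines a variance bound for the check loss (Steinwart & Christmann, 2011) with local Rademacher complexities (Bartlett et al., 2005). For a general bounded design, the constant in the variance bound has order $(h+KR)/a$, which produces $r$ where we have $\sqrt r$. The loss can be avoided by assuming that higher moments of linear forms are controlled by their second moments (Belloni & Chernozhukov, 2011; Chinot et al., 2020). We avoid it without such an assumption, by bounding the Rademacher complexity of sublevel sets of a Huber-type functional directly.

Among related results, Wang and Feng (2024) obtained rates for quantile regression with bounded random features that are optimal in $n$ up to logarithms. Their smallest feature counts use leverage score sampling. Della Vecchia et al. (2024) treated Lipschitz losses on Nyström subspaces with sub-Gaussian predictors and leverage score sampling, and Zhang et al. (2021) sketched the kernel matrix in nonparametric quantile regression. Reeve and Kabán (2021) gave nearly minimax rates for compressed regression with smooth, strongly convex losses. For least squares, see Slawski (2018) and Wang and Wang (2026) on projections, and Mourtada and Rosasco (2022) on logarithm-free ridge bounds for bounded designs. To our knowledge, the sharp joint dependence on $n,K,R,f,h$ and the tail sums is new for the check loss even without projection.

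## 2 | RANDOM PROJECTION METHOD

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)$, where $x\in\mathbb R^p$, $E\|x\|^2<\infty$ and $y=x^\top\beta_0+\epsilon$. The conditional distribution function of $\epsilon$ satisfies $F(0|x)=\tau$. Write $\rho_\tau(u)=u(\tau-I\{u\le0\})$, and let $E_n$ denote the sample average. For a $p\times s$ matrix $S$ with column space $V$, the estimator of Zhou et al. (2021) is

$$
\tilde\beta=\arg\min_{\beta\in V}\left\{E_n\rho_\tau(y-x^\top\beta)+\lambda\|\beta\|^2\right\}.
$$

We study the squared prediction error $\|\beta-\beta_0\|_\Sigma^2=\|\Sigma^{1/2}(\beta-\beta_0)\|^2$ and the excess check risk

$$
\mathcal E(\beta)=E[\rho_\tau(y-x^\top\beta)-\rho_\tau(\epsilon)]
=E\int_0^{x^\top(\beta-\beta_0)}\{F(u|x)-\tau\}\,du. \tag{1}
$$

Let $H_h(u)=\int_0^{|u|}\min(v,h)\,dv$ be the Huber function. It satisfies

$$
\tfrac12\min(u^2,h|u|)\le H_h(u)\le\tfrac12u^2,\qquad H_h(u-v)\le2H_h(u)+2H_h(v). \tag{2}
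$$

The last inequality follows from convexity and $H_h(2u)\le4H_h(u)$.

**Assumption (A).** For some $f,h>0$ with $a:=fh\le1$, we have $\mathcal E(\beta)\ge fEH_h(x^\top(\beta-\beta_0))$ for all $\beta$.

**Assumption (B).** The conditional density of $\epsilon$ is at most $\bar f\in[f,\infty]$. The value $\bar f=\infty$ means that nothing is assumed.

By (2), Assumption (A) is weaker than global quadratic growth. By (1), it holds whenever

$$
|F(u|x)-\tau|\ge f\min(|u|,h)\quad\text{for all }u, \tag{3}
$$

for example when the conditional density is at least $f$ on $[-h,h]$. Huber-type lower bounds of this kind were used by Madrid Padilla and Chatterjee (2022). Equation (1) and Assumption (B) give

$$
\mathcal E(\beta)\le\min\left\{\tfrac12\bar f\|\beta-\beta_0\|_\Sigma^2,\ \|\beta-\beta_0\|_\Sigma\right\}. \tag{4}
$$

Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$, and put $T_r=\sum_{j>r}\sigma_j$ for integers $r\ge0$. Define the sampling rate

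$$
\Psi_n=\min_{0\le r\le p}\left\{\frac r{fn}+\frac{KR\sqrt r}{an}+R\sqrt{\frac{T_r}n}\right\}
$$

and, for real $k>0$, the projection rate

$$
\Pi_k=\min\{\bar fR^2\gamma_k,\ R\sqrt{\gamma_k}\},\qquad \gamma_k=\min_{0\le r<k}\frac{T_r}{k-r}.
$$

In the statements and proofs, $C$ and $c$ are positive absolute constants whose values may change.

**Theorem 1.** *Assume (A), (B), $\|x\|\le K$ and $\|\beta_0\|\le R$. Let $S$ have i.i.d. standard normal entries, independent of the data, with $\log n\le s\le p$. For $t\ge1$, take*

$$
\delta\ge\Psi_n+\Pi_{s/2}+\frac{(h+KR)t}{an},\qquad \lambda=\frac sp\cdot\frac{\delta}{R^2}. \tag{5}
$$

*Then, with probability at least $1-e^{-t}-5e^{-s/32}$,*

$$
\mathcal E(\tilde\beta)\le C\delta,\qquad \|\tilde\beta-\beta_0\|_\Sigma^2\le C\,\frac{h+KR}{a}\,\delta.
$$

*For $s=p$, the term $\Pi_{s/2}$ and the condition $s\ge\log n$ can be dropped, and the probability is at least $1-e^{-t}$.*

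For the lower bound, fix any sequence $\sigma_1\ge\dots\ge\sigma_p\ge0$ with $T_0\le K^2$. Let $\mathcal P$ consist of the models that satisfy (A), (B), $\|x\|\le K$ and $\|\beta_0\|\le R$, and whose spectral tail sums are at most $T_r$ for every $r$. Theorem 1, with the rates computed from this sequence, holds uniformly over $\mathcal P$. Put $\tau_0=\min(\tau,1-\tau)$.

**Theorem 2.** *Suppose that $a\le\tau_0/4$ and $R\sqrt{nT_0}\ge2(h+KR)/a$. Let $V$ be a subspace of dimension at most $s$, chosen by any rule that uses only the predictors, their distribution and independent randomization. Every estimator $\bar\beta$ with values in $V$ satisfies*

$$
\sup_{\mathcal P}P\left\{\mathcal E(\bar\beta)\ge c\tau_0(\Psi_n+\Pi_{2s})\right\}\ge\frac14
$$

*and*

$$
\sup_{\mathcal P}P\left\{\|\bar\beta-\beta_0\|_\Sigma^2\ge c\left(\frac{\tau_0\Psi_n}{f}+R^2\gamma_{2s}\right)\right\}\ge\frac14 .
$$

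The sample size condition in Theorem 2 implies $\Psi_n\ge(h+KR)/(an)$, so the last term in (5) is absorbed for fixed $t$. Thus, for fixed $\tau$ and $s\ge C\log n$, ridge regression with $\min(4s,p)$ Gaussian columns attains the lower bound on the excess risk of every $s$-dimensional method above. These methods include principal components and leverage score sampling. The same holds for the squared prediction error when $KR/h$ and $\bar f/f$ are bounded.

We next choose $\lambda$ without knowing $R,f,h,\bar f$ or $\Sigma$. Compute $\tilde\beta$ on a fixed grid of $M$ penalties, and label the fits so that $\|\beta_1\|\le\dots\le\|\beta_M\|$. Let $E_n'$ average over an independent validation sample of size $n$, and let $Q$ be the orthogonal projector onto $V$. Put $L^2=20K^2s/p$, $t'=t+\log(2M^2)$ and

$$
W_{jk}=\{\rho_\tau(y-x^\top\beta_j)-\rho_\tau(y-x^\top\beta_k)\}I\{\|Qx\|\le L\},
$$

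$$
\omega_{jk}=2\sqrt{\frac{t'E_n'W_{jk}^2}{n}}+\frac{4L\|\beta_j-\beta_k\|t'}n .
$$

Start with $j=1$. For $k=2,\dots,M$ in turn, replace $j$ by $k$ if $E_n'W_{jk}>\omega_{jk}$. Call the final fit $\beta^{\rm sel}$. Confidence widths were used in a similar way by Lawrence et al. (2025) to protect validation against candidates of large norm.

**Theorem 3.** *In the setting of Theorem 1, suppose that the grid contains a value $\lambda$ for which (5) holds with $t'$ in place of $t$. Then $\mathcal E(\beta^{\rm sel})\le C\delta$ with probability at least $1-2e^{-t}-6e^{-s/32}$.*

A dyadic grid over a range polynomial in $n$ has $M=O(\log n)$. The price of selection is then an additive term of order $(h+KR)\log\log n/(an)$.

The proofs rest on three lemmas and an oracle inequality. Below, $w_1,\dots,w_n$ are independent Rademacher variables, independent of everything else. Lemma 1 follows a convex conjugate along a random walk, a device used for strongly convex functions by Kakade et al. (2008). The new observation is that the curvature lost in the linear part of the Huber function is controlled by the conjugate itself.

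**Lemma 1.** Let $z,z_1,\dots,z_n$ be i.i.d. with $\|z\|\le L$ and $\Gamma=E[zz^\top]$. For $\nu>0$, define

$$
\Phi(\theta)=EH_1(z^\top\theta)+\frac\nu2\|\theta\|^2,\qquad \Phi^*(g)=\sup_\theta\{g^\top\theta-\Phi(\theta)\},
$$

and $d(\nu)=\operatorname{tr}\{\Gamma(\Gamma+\nu I)^{-1}\}$. If $\eta>0$ satisfies $2\eta L^2\le\nu$ and $4n\eta^2L^2\le\nu$, then

$$
E\,\Phi^*\Big(\eta\sum_{i=1}^nw_iz_i\Big)\le n\eta^2d(\nu).
$$

*Proof of Lemma 1.* Fix $g$, and let $\theta$ be the maximizer defining $\Phi^*(g)$, so that $g=\nabla\Phi(\theta)$. Put

$$
q=P(|z^\top\theta|>1/2),\qquad \Gamma_\theta=E[zz^\top I\{|z^\top\theta|\le1/2\}].
$$

Since $uH_1'(u)-H_1(u)=\min(u^2,1)/2$,

$$
\Phi^*(g)=\tfrac12E\min\{(z^\top\theta)^2,1\}+\tfrac\nu2\|\theta\|^2\ge q/8. \tag{6}
$$

Let $\|\xi\|\le\eta L$, and let $\theta+\Delta$ be the maximizer at $g+\xi$. Strong convexity gives $\|\Delta\|\le\|\xi\|/\nu$, and so $|z^\top\Delta|\le1/2$. On the event $|z^\top\theta|\le1/2$, both $z^\top\theta$ and $z^\top(\theta+\Delta)$ lie in the quadratic part of $H_1$. Using convexity on the complementary event, we get

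$$
\Phi(\theta+\Delta)\ge\Phi(\theta)+g^\top\Delta+\tfrac12\Delta^\top(\Gamma_\theta+\nu I)\Delta .
$$

It follows that

$$
\begin{aligned}
\Phi^*(g+\xi)&\le\Phi^*(g)+\xi^\top\theta+\xi^\top\Delta-\tfrac12\Delta^\top(\Gamma_\theta+\nu I)\Delta\\
&\le\Phi^*(g)+\xi^\top\theta+\tfrac12\xi^\top(\Gamma_\theta+\nu I)^{-1}\xi .
\end{aligned} \tag{7}
$$

We have $0\preceq\Gamma_\theta\preceq\Gamma$ and $\operatorname{tr}(\Gamma-\Gamma_\theta)\le L^2q$. Splitting $\Gamma=\Gamma_\theta+(\Gamma-\Gamma_\theta)$ and using (6) gives

$$
\operatorname{tr}\{\Gamma(\Gamma_\theta+\nu I)^{-1}\}\le d(\nu)+\frac{L^2q}\nu\le d(\nu)+\frac{8L^2}\nu\Phi^*(g).
$$

Now let $g_k=\eta\sum_{i\le k}w_iz_i$ and $m_k=E\Phi^*(g_k)$. Apply (7) with $g=g_k$ and $\xi=\eta w_{k+1}z_{k+1}$. The linear term has conditional mean zero, so

$$
m_{k+1}\le\Big(1+\frac{4\eta^2L^2}\nu\Big)m_k+\frac{\eta^2d(\nu)}2\le\Big(1+\frac1n\Big)m_k+\frac{\eta^2d(\nu)}2.
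$$

Since $m_0=0$, we obtain $m_n\le(e-1)n\eta^2d(\nu)/2$. □

**Lemma 2.** For $z$ as in Lemma 1, put $G(v)=fEH_h(z^\top v)+\lambda\|v\|^2$ and $g=n^{-1}\sum_iw_iz_i$. Let $T_r(\Gamma)$ be the spectral tail sums of $\Gamma$. For $b\ge1$ and every $r\ge0$,

$$
E\sup_v\{b\,g^\top v-G(v)\}\le2b^4\left\{\frac r{fn}+\frac{L^2r}{a^2n^2\lambda}+\frac{T_r(\Gamma)}{n\lambda}\right\}.
$$

*Proof of Lemma 2.* Choose

$$
\nu=4b^2\Big(\frac\lambda f+\frac{L^2}{a^2n}\Big),\qquad \eta=\frac b{an},\qquad \ell=\frac{a\nu}{2\lambda}.
$$

The conditions of Lemma 1 hold because $a\le1\le b$. Also $\ell\ge h$, so

$$
fH_h(u)=a\int_0^{|u|}\min(v/h,1)\,dv\ge a\ell H_1(u/\ell).
$$

Hence $G(\ell\theta)\ge a\ell\Phi(\theta)$, and the supremum is at most $a\ell\Phi^*(\eta\sum_iw_iz_i)$. By Lemma 1, its expectation is at most $b^2\nu d(\nu)/(2n\lambda)$. The claim follows from $\nu d(\nu)\le r\nu+T_r(\Gamma)$. □

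The next result holds for every projection and allows unbounded predictors. It measures complexity inside $V$, which is what removes the dependence on $p$.

**Proposition 1.** Assume (A). Fix a subspace $V$ with orthogonal projector $Q$, and let $T_r^V$ be the spectral tail sums of $Q\Sigma Q$. For $\lambda,L>0$, put

$$
J(\beta)=\mathcal E(\beta)+\lambda\|\beta\|^2,\qquad \pi_L=\frac n{L^2}E\big[\|Qx\|^2I\{\|Qx\|>L\}\big].
$$

Let $\breve\beta\in V$, $r\ge0$, $t\ge1$ and

$$
\zeta\ge2J(\breve\beta)+C_0\left\{\frac{r+t}{fn}+\frac{L^2(r+t^2)}{a^2n^2\lambda}+\frac{T_r^V}{n\lambda}\right\}, \tag{8}
$$

where $C_0$ is a sufficiently large absolute constant. With probability at least $1-e^{-t}-\pi_L$,

$$
J(\tilde\beta)\le\zeta,\qquad \|\tilde\beta-\breve\beta\|_\Sigma^2\le\frac Ca\Big(h+L\sqrt{\zeta/\lambda}\Big)\zeta .
$$

*Proof of Proposition 1.* We may assume $\pi_L\le1$. Let $z=Qx\,I\{\|Qx\|\le L\}$, so that $E[zz^\top]\preceq Q\Sigma Q$, and define $G$ and $g$ as in Lemma 2. Consider $\mathcal B=\{\beta\in V:J(\beta)\le\zeta\}$.

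For $\beta\in\mathcal B$ and $v=\beta-\breve\beta$, we have $x^\top v=(Qx)^\top v$. Assumption (A) and (2) therefore give $G(v)\le2J(\beta)+2J(\breve\beta)\le3\zeta$. Using (2) again,

$$
|z^\top v|\le L\|v\|\le B:=L\sqrt{3\zeta/\lambda},\qquad E(z^\top v)^2\le\frac{6(h+B)\zeta}a . \tag{9}
$$

Define

$$
W_\beta=\{\rho_\tau(y-x^\top\beta)-\rho_\tau(y-x^\top\breve\beta)\}I\{\|Qx\|\le L\},\qquad Z=\sup_{\beta\in\mathcal B}|(E_n-E)W_\beta|.
$$

For each observation, $W_\beta$ is a 1-Lipschitz function of $z^\top v$ that vanishes at zero. By symmetrization and contraction (Koltchinskii, 2011, Chapter 2), followed by Lemma 2 with $b=96$,

$$
EZ\le4E\sup_{G(v)\le3\zeta}g^\top v\le\frac4{96}\Big[3\zeta+E\sup_v\{96\,g^\top v-G(v)\}\Big]\le\frac\zeta8+\frac{C\zeta}{C_0}.
$$

For a class bounded by $B$, Talagrand's inequality (Bousquet, 2002) gives, with probability at least $1-e^{-t}$,

$$
Z\le2EZ+C\sqrt{\frac tn\sup_{\beta\in\mathcal B}EW_\beta^2}+\frac{CBt}n .
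$$

By (8),

$$
\frac{(h+B)t}{an}=\frac t{fn}+\sqrt{3\zeta}\,\frac{Lt}{an\sqrt\lambda}\le\frac{3\zeta}{\sqrt{C_0}}.
$$

Together with (9), this shows that $Z\le\zeta/3$ and $B/n\le\zeta/12$ when $C_0$ is large.

With probability at least $1-\pi_L$, every observation has $\|Qx_i\|\le L$. The truncation changes the population mean by at most

$$
E\big[|x^\top v|I\{\|Qx\|>L\}\big]\le\frac{L\|v\|\pi_L}n\le\frac Bn. \tag{10}
$$

Let $J_n$ be the penalized empirical objective. On the intersection of the two events, every $\beta\in V$ with $J(\beta)=\zeta$ satisfies

$$
J_n(\beta)-J_n(\breve\beta)\ge\zeta-\frac\zeta2-\frac\zeta3-\frac\zeta{12}>0.
$$

If $J(\tilde\beta)>\zeta$, the segment from $\breve\beta$ to $\tilde\beta$ contains such a point. This is impossible, because convexity gives $J_n\le J_n(\breve\beta)$ on that segment. Hence $\tilde\beta\in\mathcal B$.

Finally, (9) and $\pi_L\le1$ give $\|\tilde\beta-\breve\beta\|_\Sigma^2\le6(h+B)\zeta/a+B^2/n$, and $B^2/n\le B\zeta$. □

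We will use the elementary identity

$$
\sum_j\min(\sigma_j,\mu)=\min_{r\ge0}(r\mu+T_r),\qquad\mu>0, \tag{11}
$$

in which the minimum is attained at $r=\#\{j:\sigma_j>\mu\}$. The comparison vector in the next lemma is that of Zhou et al. (2021). We analyse it through the independence of Gaussian blocks, as in Halko et al. (2011).

**Lemma 3.** Let $S$ have i.i.d. standard normal entries, and let $\|\beta_0\|\le R$.

(i) For a fixed nonzero $A\succeq0$, the variable $Y=p\operatorname{tr}(QA)/(s\operatorname{tr}A)$ satisfies $P(Y>6)\le e^{-s}$ and $E[YI\{Y>20\}]\le3e^{-2s}$.

(ii) With probability at least $1-3e^{-s/32}$, there is $\breve\beta\in V$ such that

$$
\|\breve\beta-\beta_0\|_\Sigma\le5R\sqrt{\gamma_{s/2}},\qquad \|\breve\beta\|^2\le21R^2p/s .
$$

*Proof of Lemma 3.* (i) For a unit vector $v$, the product of $\|Qv\|^2$ and an independent $\chi_p^2$ variable has the $\chi^2_s$ distribution. The conditional Jensen inequality gives $E\exp(p\|Qv\|^2/4)\le2^{s/2}$. Averaging over the eigenvectors of $A$ and using Jensen's inequality again, we get $Ee^{sY/4}\le2^{s/2}$. The two claims follow from Markov's inequality and from $YI\{Y>20\}\le3e^{sY/8}e^{s(Y-20)/8}$.

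(ii) Put $\gamma=\gamma_{s/2}$. There is an $r$ with

$$
r\le s/2,\qquad \sigma_{r+1}\le\gamma,\qquad T_r\le s\gamma/2.
$$

This is immediate if $\gamma=0$. Otherwise, (11) and the definition of $\gamma$ give $\sum_j\min(\sigma_j,\gamma)\le s\gamma/2$, and $r=\#\{j:\sigma_j>\gamma\}$ works. If $r=0$, take $\breve\beta=0$.

For $r\ge1$, let $U_1$ contain the first $r$ eigenvectors of $\Sigma$ and $U_2$ the rest. The matrices $S_1=U_1^\top S$ and $S_2=U_2^\top S$ are independent and standard Gaussian. Set

$$
\breve\alpha=S_1^\top(S_1S_1^\top)^{-1}U_1^\top\beta_0,\qquad \breve\beta=S\breve\alpha=U_1U_1^\top\beta_0+U_2S_2\breve\alpha.
$$

Then $\|\breve\alpha\|^2$ is distributed as $\|U_1^\top\beta_0\|^2/\chi^2_{s-r+1}$. Given $S_1$, the vector $S_2\breve\alpha$ is distributed as $\|\breve\alpha\|\xi$, with $\xi$ standard normal.

Lemma 1 of Laurent and Massart (2000) implies $P(\chi_m^2\le m/2)\le e^{-m/16}$ and, for $c_j\ge0$,

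$$
P\Big(\sum_jc_j\xi_j^2>2\sum_jc_j+3s\max_jc_j\Big)\le e^{-s}.
$$

Outside an event of probability $e^{-s/32}+2e^{-s}$, we therefore have

$$
\|\breve\alpha\|^2\le4R^2/s,\qquad \sum_{j>r}\sigma_j\xi_j^2\le4s\gamma,\qquad \|\xi\|^2\le5p.
$$

These give $\|\breve\beta-\beta_0\|_\Sigma\le R\sqrt\gamma+4R\sqrt\gamma$ and $\|\breve\beta\|^2\le R^2+20R^2p/s$. □

*Proof of Theorem 1.* Let $r$ attain the minimum in $\Psi_n$, and take $L^2=20K^2s/p$. Lemma 3(i) with $A=xx^\top$ gives

$$
E_S\pi_L\le\frac{3n}{20}e^{-2s}\le e^{-s}. \tag{12}
$$

Let $\Sigma_{>r}$ be $\Sigma$ with its first $r$ eigenvalues set to zero. Since $Q(\Sigma-\Sigma_{>r})Q$ has rank at most $r$, Weyl's inequality and Lemma 3(i) give

$$
T_r^V\le\operatorname{tr}(Q\Sigma_{>r})\le6sT_r/p
$$

with probability at least $1-e^{-s}$.

Condition on an $S$ for which this bound and Lemma 3(ii) hold. By (4) and (5),

$$
J(\breve\beta)\le13\Pi_{s/2}+21\delta,\qquad \frac{L^2}\lambda=\frac{20K^2R^2}\delta,\qquad \frac{T_r^V}\lambda\le\frac{6R^2T_r}\delta.
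$$

The expression in braces in (8) is thus at most

$$
\frac{r+t}{fn}+\frac{20}\delta\left\{\Big(\frac{KR\sqrt r}{an}\Big)^2+\Big(\frac{KRt}{an}\Big)^2+\frac{R^2T_r}n\right\}\le C\delta.
$$

Apply Proposition 1 with $\zeta=C\delta$, and integrate its failure probability over $S$ using (12). With the stated probability,

$$
\mathcal E(\tilde\beta)\le C\delta,\qquad L\|\tilde\beta\|\le CKR,\qquad \|\tilde\beta-\breve\beta\|_\Sigma^2\le C(h+KR)\delta/a. \tag{13}
$$

Since $\bar f\ge f$ and $\gamma_{s/2}\le2K^2$, either branch of the minimum defining $\Pi_{s/2}$ gives $R^2\gamma_{s/2}\le2(h+KR)\Pi_{s/2}/a$. Lemma 3(ii) and the triangle inequality now yield the bound on the prediction error.

For $s=p$, apply Proposition 1 with $\breve\beta=\beta_0$ and $L=K$, for which $\pi_L=0$. □

*Proof of Theorem 2.* It suffices to prove the lower bounds for sampling and for projection separately.

*Sampling.* By continuity, there is $\lambda_*>0$ such that

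$$
n\lambda_*^2R^2=\sum_j\min(\sigma_j,\mu),\qquad \mu=\frac{\lambda_*}f+\frac{K^2}{a^2n}.
$$

By (11), for some $r$,

$$
\lambda_*^2R^2=\frac{r\lambda_*}{fn}+\frac{rK^2}{a^2n^2}+\frac{T_r}n.
$$

Comparing the left side with each summand shows that $\lambda_*R^2\ge\Psi_n/3$. Also $\lambda_*\le\sqrt{T_0/n}/R$, so the sample size condition gives $\mu\le T_0/2+T_0/4$. Hence $D:=n\lambda_*^2R^2/\mu$ lies in $[1,p]$. Put

$$
k=\lfloor D\rfloor,\qquad q=\frac{\tau_0\mu}{1024K^2},\qquad u=\frac{KR}{\sqrt D},\qquad m=f\min(u,h).
$$

Let $x=Ke_j$ with probability $q$ for each $j\le k$, where $e_j$ is the $j$th coordinate vector, and let $x=0$ otherwise. This defines a distribution because $k\mu\le T_0\le K^2$. Its spectral tail sums are at most $(k-r)_+\mu\le T_r$ for every $r$, by (11).

For $\xi\in\{-1,1\}$, define a law $P_\xi$ on $\mathbb R$ as follows. It has density $f$ on

$$
[-u-h,-u+h]\cup[u-h,u+h],
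$$

a set of mass $2a+2m$. It spreads mass $\tau-a-m-\xi m$ uniformly on an interval of length $1/f$ immediately to the left of this set. It spreads the remaining mass $1-\tau-a-m+\xi m$ in the same way on the right. Both masses are at least $\tau_0-3a\ge\tau_0/4$.

The $\tau$th quantile of $P_\xi$ is $\xi u$. Its density equals $f$ within distance $h$ of that point and is at most $f$ everywhere. Moreover,

$$
\mathrm{KL}(P_\xi,P_{-\xi})\le\chi^2(P_\xi,P_{-\xi})\le32m^2/\tau_0.
$$

For signs $\xi_1,\dots,\xi_k$, take $\beta_0=RD^{-1/2}\sum_j\xi_je_j$ and let $y\sim P_{\xi_j}$ given $x=Ke_j$. Given $x=0$, use $P_1$ shifted by $-u$. These models satisfy (3) and belong to $\mathcal P$.

The divergence between the sample distributions of two models that differ in one sign is at most

$$
\frac{32nqm^2}{\tau_0}=\frac1{32}\min\left\{\Big(\frac{f\mu}{\lambda_*}\Big)^2,\ \frac{na^2\mu}{K^2}\right\}\le\frac18,
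$$

because one of the two summands of $\mu$ is at least $\mu/2$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $N$ count the signs that $\bar\beta$ estimates incorrectly, with $\operatorname{sign}(0)=1$. Assouad's argument (Tsybakov, 2009, Chapter 2) gives a model with $EN\ge\frac k2(1-\frac14)$. Since $N\le k$, we have $P(N\ge k/8)\ge2/7$ in that model. On this event, $N\ge D/16$ and

$$
\mathcal E(\bar\beta)\ge qNfH_h(u)\ge\frac{qD}{32}\min(fu^2,au)
=c\tau_0\lambda_*R^2\min\left\{\frac{f\mu}{\lambda_*},\frac{a\sqrt{n\mu}}K\right\}\ge c\tau_0\Psi_n.
$$

The densities are bounded by $f$, so we also have $\|\bar\beta-\beta_0\|_\Sigma^2\ge2\mathcal E(\bar\beta)/f$.

*Projection.* We may assume $\gamma:=\gamma_{2s}>0$, which forces $p\ge2s$. Let the first $2s$ coordinates of $x$ be independent and uniform on $\{\pm\sqrt\gamma\}$, and let the others vanish. By the definition of $\gamma$, we have $(2s-r)\gamma\le T_r$ for $r<2s$. In particular, $\|x\|^2=2s\gamma\le K^2$.

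Let $\epsilon$ be independent of $x$ and uniform on $[-\tau/f',(1-\tau)/f']$. Here $f'=\bar f$ if $\bar f$ is finite, and $f'=\max\{f,1/(R\sqrt\gamma)\}$ otherwise. Then $|F(v|x)-\tau|\ge\min(f'|v|,\tau_0)$ for all $v$, which implies (3). Each choice $\beta_0=Re_j$, $j\le2s$, gives a model in $\mathcal P$, and $V$ has the same distribution in all these models.

Let $V'$ be the image of $V$ under projection onto the first $2s$ coordinates. Then

$$
\sum_{j\le2s}\operatorname{dist}(e_j,V')^2=2s-\dim V'\ge s.
$$

At least a third of these squared distances are therefore at least $1/4$. So in one of the models, with probability at least $1/3$,

$$
\|\beta-\beta_0\|_\Sigma^2\ge R^2\gamma/4\quad\text{for all }\beta\in V.
$$

For fixed $\beta$, the Rademacher sum $X=x^\top(\beta-\beta_0)$ satisfies $EX^4\le3(EX^2)^2$. The Paley–Zygmund inequality gives $P(X^2\ge EX^2/2)\ge1/12$. By (1), on the same event every $\beta\in V$ has

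$$
\mathcal E(\beta)\ge\tfrac12E\min(f'X^2,\tau_0|X|)\ge c\tau_0\Pi_{2s}. \qquad\square
$$

*Proof of Theorem 3.* Condition on $S$ and the training sample. By (12), (13) and Markov's inequality, outside an event of probability $e^{-t}+6e^{-s/32}$ we have $\pi_L\le1$, and some candidate $\beta_{k_*}$ satisfies $\mathcal E(\beta_{k_*})\le C\delta$ and $L\|\beta_{k_*}\|\le CKR$.

For a pair $j<k$, write $B=L\|\beta_j-\beta_k\|$, $v=EW_{jk}^2$ and $\mathcal E_j=\mathcal E(\beta_j)$. Since $|W_{jk}|\le B$, Bernstein's inequality and a union bound give, with probability at least $1-e^{-t}$ and for all pairs,

$$
|(E_n'-E)W_{jk}|\le\sqrt{\frac{2vt'}n}+\frac{2Bt'}{3n},\qquad |E_n'W_{jk}^2-v|\le\frac v2+\frac{4B^2t'}{3n}.
$$

Thus $|(E_n'-E)W_{jk}|\le2(t'E_n'W_{jk}^2/n)^{1/2}+3Bt'/n$. As in (10), truncation changes the mean by at most $B/n$, so

$$
|E_n'W_{jk}-(\mathcal E_j-\mathcal E_k)|\le\omega_{jk}. \tag{14}
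$$

Assumption (A) and (2) give $v\le4(h+B)(\mathcal E_j+\mathcal E_k)/a$. Consequently,

$$
2\omega_{jk}\le C\sqrt{\frac{vt'}n}+\frac{CBt'}n\le\frac{\mathcal E_j+\mathcal E_k}2+\frac{C(h+B)t'}{an}. \tag{15}
$$

By (14), every replacement lowers the excess risk. The claim follows if $k_*$ is ever the current index.

Otherwise, when $k_*$ is examined, the current index $j$ satisfies $\mathcal E_j-\mathcal E_{k_*}\le2\omega_{jk_*}$. The ordering by norm gives $B\le2L\|\beta_{k_*}\|\le CKR$. By (15),

$$
\mathcal E_j\le3\mathcal E_{k_*}+\frac{C(h+KR)t'}{an}\le C\delta,
$$

and later replacements can only improve on this. □

**Remark 1.** Regard $K,f,h,\bar f$ and $R=\|\beta_0\|$ as fixed. Theorem 1 of Zhou et al. (2021) bounds the squared prediction error by a multiple of

$$
A_n(u)\sqrt{1+\kappa(p-r)}+\frac{A_n(u)^2}{u^2}+\sigma_{r+1}+\kappa T_r,\qquad A_n(u)^2=\frac1n\sum_j\frac{\sigma_ju^2}{\sigma_j+u^2}.
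$$

Here $u\gtrsim n^{-1/2}$, and their condition for Gaussian matrices requires $\kappa\gtrsim r/s$. By (11), $\Psi_n\lesssim A_n(u)+A_n(u)^2/u^2$. Also $\gamma_{s/2}\le4T_r/s$ for $r\le s/4$. Our Theorem 1 therefore implies

$$
\|\tilde\beta-\beta_0\|_\Sigma^2\lesssim A_n(u)+\frac{A_n(u)^2}{u^2}+\frac{T_r}s+\frac tn .
$$

The factor depending on $p$ and the term $\sigma_{r+1}$ disappear, and the tail term is smaller by a factor of order $r$. Taking $t\asymp nA_n(u)^2/u^2$ gives their confidence level for the sample.

**Remark 2.** The factor $KR$ in the bound on the squared prediction error is needed for this estimator under the tuning (5). Let $p=s=1$, $\beta_0=R$ and $(1+t)(h+KR)/(an)\le\delta\le KR$. Let $x=K$ with probability $\delta/(2KR)$, and $x=0$ otherwise. The optimality condition gives $2\lambda|\tilde\beta|\le E_n|x|$, so $E|\tilde\beta|\le R/4$. Hence $\|\tilde\beta-\beta_0\|_\Sigma^2\ge KR\delta/8$ with probability at least $1/2$.

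**Remark 3.** That factor can be avoided if $E(x^\top v)^4\le\kappa_4\|v\|_\Sigma^4$ for all $v$. For $X=x^\top(\beta-\beta_0)$, splitting at $|X|=h$ and applying Hölder's inequality gives

$$
EX^2\le\frac{2\mathcal E(\beta)}f+\Big(\frac{2\mathcal E(\beta)}a\Big)^{2/3}(EX^4)^{1/3}.
$$

It follows that $\|\beta-\beta_0\|_\Sigma^2\le4\mathcal E(\beta)/f+32\kappa_4\mathcal E(\beta)^2/a^2$. This applies to both $\tilde\beta$ and $\beta^{\rm sel}$.

## 3 | EXAMPLES

We evaluate the rates analytically in three settings, with $\tau$ and $t$ fixed and $p$ large.

First, let $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$, and keep $K,R,f,h,\bar f$ fixed. Both worst-case errors have order

$$
n^{-\alpha/(\alpha+1)}+s^{-\alpha}.
$$

Thus $s\asymp n^{1/(\alpha+1)}$ columns are necessary and sufficient for the unprojected rate. The bound of Zhou et al. (2021), even in the form given in their Remark 2, multiplies the first term by $(p/s)^{1/(\alpha+1)}$. In the corresponding random feature model, Wang and Feng (2024) obtain $n^{-\alpha/(\alpha+1)}\log^2n$. They use order $n^{\alpha/(\alpha+1)}$ uniformly sampled features, or order $n^{1/(\alpha+1)}$ features sampled by leverage scores.

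Second, let $\Sigma$ be a projector of rank $d\le n$, with $K^2\asymp d$ and $R,f,h$ fixed. If $s\ge\max(2d+2,\log n)$, Theorem 1 gives excess risk $O(d/n)$ for every such design. The variance-bound argument described in the introduction gives $\min(d^{3/2}/n,\sqrt{d/n})$. At $d=\sqrt n$, these rates are $n^{-1/2}$ and $n^{-1/4}$, respectively.

Third, let $K=R=1$ and $\sigma_j\asymp j^{-2}$. Let the noise have scale $h\le1$, so that $f\asymp\bar f\asymp1/h$ and $a$ is a small constant. Then

$$
\Psi_n\asymp h^{1/3}n^{-2/3}+n^{-3/4},\qquad \Pi_s\asymp\min(s^{-2}/h,\ s^{-1}).
$$

Theorems 1 and 2 give three regimes.

| Noise scale | Minimax excess risk | Columns necessary and sufficient |
|---|---|---|
| $n^{-1/4}\le h\le1$ | $h^{1/3}n^{-2/3}$ | $(n/h^2)^{1/3}$ |
| $n^{-3/4}\le h\le n^{-1/4}$ | $n^{-3/4}$ | $n^{3/8}h^{-1/2}$ |
| $h\le n^{-3/4}$ | $n^{-3/4}$ | $n^{3/4}$ |

The variance-bound argument gives $n^{-2/3}$ in all three regimes.

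## 4 | CONCLUSION

With the penalty scaled by $s/p$, quantile ridge regression on a Gaussian subspace attains the minimax excess check risk over bounded designs with prescribed spectral tail bounds, up to a factor of four in the number of columns. The penalty can be selected from data at an additive cost involving only an iterated logarithm.

Our lower bound concerns a class of covariance matrices, and we do not claim optimality for each individual $\Sigma$. We have also not determined the sharp dependence on $\tau$ near $0$ or $1$, or the minimax squared prediction error when $KR/h$ or $\bar f/f$ diverges.
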